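# Low-Dimensional Embedding using Arbitrary Local Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distance comparisons among n objects in d-dimensional Euclidean space can be encoded in $O(dn\log n)$ bits, and Jamieson and Nowak conjectured that this many adaptively selected triple comparisons determine them all. This paper shows that no query format involving a bounded number of objects achieves that rate in the worst case. We allow any question about the positions of $r$ objects, with any prescribed finite number of answers. In dimension $4r+2$, determining all triple comparisons requires $\Omega(n^2/r^2)$ such queries, which is tight for every fixed $r\ge4$. Already in the plane, determining the order of all distances requires $\Omega((n/r^2)^{10/9})$ queries, whereas $O(n\log^2 n)$ queries about eight objects are known to suffice on the line. Both bounds hold for randomized strategies, on average over an input distribution fixed in advance, and with no algebraic assumption on the queries.**

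## I. Introduction

Suppose that $n$ objects occupy unknown positions $x_1,\dots,x_n\in\mathbb R^d$ that are *tie-free*, meaning that their pairwise distances are distinct. Two kinds of ordinal data are commonly used to embed them. The *rankings* record, for every triple, whether $\|x_i-x_j\|<\|x_i-x_k\|$. The *distance order*, which is the input to classical non-metric multidimensional scaling, records every comparison $\|x_i-x_j\|<\|x_k-x_l\|$. Jamieson and Nowak [1] showed that $\Omega(dn\log n)$ triple comparisons are needed to learn the rankings, and they conjectured that this is tight. They also cautioned that a matching count of the possible embeddings would not settle the matter, because the available queries might be too weak.

The count does match. Warren's bound on sign patterns [2] leaves only $n^{O(dn)}$ possible distance orders, so $O(dn\log n)$ yes/no questions about the *entire* configuration suffice. A human subject, however, considers a few objects at a time. The underlying question is whether some well-designed query format can collect these bits locally. On the line it nearly can: Kane, Lovett and Moran [3] sort all differences of $n$ numbers with $O(n\log^2n)$ queries, each involving at most eight of them.

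Here we give the learner every local format at once. An **$(r,M)$-query** selects at most $r$ objects and returns the value of an arbitrary function of their coordinates, with at most $M$ possible values. Triple and quadruple comparisons, odd-one-out questions, rankings of a small group, and numerical judgments on an arbitrarily fine scale are all examples. A *strategy* selects such queries adaptively and may use randomness and unlimited computation.

We prove two lower bounds, neither of which depends on $M$. If $d\ge4r+2$, learning the rankings takes $\Omega(n^2/r^2)$ queries (Theorem 1). Thus every format has a fixed dimension in which it saves at most a logarithmic factor over sorting each ranking separately. If $d=2$, learning the distance order takes $\Omega((n/r^2)^{10/9})$ queries (Theorem 2). Thus the near-linear bound for the line does not extend to the plane for any constant $r$.

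Section II reviews earlier work. Section III constructs random configurations in which a single comparison can be reversed by two small changes. Section IV shows that local queries rarely notice these changes and derives the lower bounds. Sections V and VI discuss the scope of the results.

## II. Related work

Most theory for ordinal embedding since [1] concerns approximate recovery. This includes consistency and convergence rates [4], [5], recovery from noisy triples [6], and landmark designs [7]. Ellenberg and Jain [5] distinguish that subject from the one studied here, in which every comparison must be determined.

The closest lower bounds concern sums of real numbers. Fredman [8] and Erickson [9] proved quadratic bounds when the queries are linear tests no larger than the comparisons to be decided, and Ailon and Chazelle [10] treated somewhat larger linear tests. Our overall plan, a configuration with many near-ties that can be reversed one at a time, comes from these arguments. Their bounds disappear once the query size is doubled, as shown in [3] using the theory of enriched queries from [11]. Arbitrary queries of bounded size were studied by Moran, Snir and Manber [12] for problems that depend only on the order of the input numbers. Ben-Or's method [13] applies to algebraic queries, but it counts connected components and so cannot exceed $O(dn\log n)$ here. We know of no published bound for ordinal embedding that exceeds the counting bound for every constant query size.

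Our main lemma is a statement about leakage from a secret sharing scheme, in a model like the bounded-collusion protocols of Kumar, Meka and Sahai [14]. That a low-dimensional inner product can be hard to evaluate with little communication was shown by Hatami, Hosseini and Lovett [15]. The proof of the lemma combines the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [16] with weak regularity [17]. Its main hypothesis is a qualitative relative of the linear forms condition in [18].

## III. The geometry of a hidden comparison

### A. Planting one nonzero entry

Let $\mathcal E$ be a set of $E$ indices. Both constructions start from three mutually independent ingredients:

- random vectors $\lambda_e\in\mathbb R^K$ for $e\in\mathcal E$;
- random vectors $\ell\in\mathbb R^{K'}$ and $\rho_f\in\mathbb R^{K'}$ for $f\in\mathcal E$, with $\rho_f\cdot\ell=0$;
- a $K\times K'$ matrix $Z$ of independent standard Gaussians.

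There are also fixed vectors $\nu_f$ that always satisfy $\nu_f\cdot\ell\ge1$. Define

$$H_e=Z^T\lambda_e,\qquad G_f=Z\rho_f,\qquad T_{ef}=H_e\cdot\rho_f-\lambda_e\cdot G_f .$$

Every $T_{ef}$ is zero. We call this the *null* model $P_0$.

Given $\epsilon>0$ and a pair $(e_0,f_0)$, the *planted* model $P_{e_0f_0}$ is obtained in two steps.

1. Add $\epsilon\ell$ to $H_{e_0}$.
2. Add $\epsilon\nu_{f_0}$ to $\rho_{f_0}$ and recompute $G_{f_0}=Z\rho_{f_0}$.

Afterwards $T_{ef}=\epsilon\,\mathbf 1[e=e_0]\,(\ell\cdot\rho_f)$. Hence

$$T_{e_0f_0}\ge\epsilon^2,\qquad T_{ef}=0\ \text{ for }(e,f)\ne(e_0,f_0). \tag{1}$$

It remains to express the sign of $2T_{ef}-\epsilon^2$ as a comparison of distances.

### B. A realization by triples

Let $E=\lfloor (n-1)/2\rfloor$, and let $\psi$, $\lambda_e$ and $\mu_f$ be independent standard Gaussian vectors in $\mathbb R^{2r}$. Put

$$\ell=(-\psi,1),\qquad \rho_f=(\mu_f,\ \mu_f\cdot\psi),\qquad \nu_f=(0,\dots,0,1).$$

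For a large number $L$, place $2E+1$ objects in $\mathbb R^{4r+2}$ at

$$x_e=(H_e,-\lambda_e,0),\qquad y_f=\Big(\rho_f,\ G_f,\ \sqrt{(L^2-\|\rho_f\|^2-\|G_f\|^2)_+}\Big),\qquad y_*=\big(0,0,\sqrt{L^2-\epsilon^2}\big).$$

With probability tending to one as $L\to\infty$, every $y_f$ has norm $L$. In that case

$$\|x_e-y_*\|^2-\|x_e-y_f\|^2=2T_{ef}-\epsilon^2. \tag{2}$$

We say that a set of objects *watches* $(e,f)$ if it contains both $x_e$ and $y_f$. A set of at most $r$ objects watches at most $w=r^2/4$ pairs.

### C. A realization in the plane

To reduce the dimension, we make $\lambda_e$ and $\rho_f$ sparse and distribute the coordinates of $H_e$ and $G_f$ among many objects. The sparsity pattern comes from a bipartite graph with parts $A$ and $B$. For $R\subseteq B$ and $a\in A$, let $\deg_R(a)$ be the number of neighbors of $a$ in $R$.

**Lemma 1.** *For $m\ge\max(r,64)$ there is a bipartite graph with $|A|=|B|=m$ and $E=\lceil m^{5/4}r^{-1/4}/16\rceil$ edges such that every nonempty $R\subseteq B$ with $|R|\le r$ satisfies*

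$$\sum_{a\in A}(\deg_R(a)-1)_+\le2|R|-2. \tag{3}$$

*Proof:* Suppose that (3) fails for $R$. Then some set $A'$ of at most $2|R|-1$ vertices, each with $\deg_R\ge2$, already contributes at least $2|R|-1$ to the sum. The subgraph on $R\cup A'$ has $j\le3r$ vertices and $k$ edges, where $k\ge|A'|+2|R|-1$ and $k\ge2|A'|$. Adding twice the first inequality to the second gives $3k\ge4j-2$. Since $k\le j^2/4$, we also have $j\ge5$. It therefore suffices to exclude subgraphs with $j$ vertices and $k_j=\lceil(4j-2)/3\rceil$ edges, for $5\le j\le3r$.

Include each edge independently with probability $p=m^{-3/4}r^{-1/4}/8$. Using $k_j\ge j$ and $jp\le1$, the expected number of these subgraphs on $j$ vertices is at most

$$\Big(\frac{2\mathrm em}{j}\Big)^j(jp)^{k_j}\le(jp)^{-2/3}\big(2\mathrm e\,m\,j^{1/3}p^{4/3}\big)^j\le p^{-2/3}2^{-j}.$$

The sum over $j\ge5$ is at most $m^{2/3}/4\le m/16$. This is at most half of the expected number of edges, $m^{5/4}r^{-1/4}/8$. Deleting one edge from each such subgraph therefore leaves at least $E$ edges for some outcome. Delete any surplus. ■

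Let $\mathcal E$ be the edge set of this graph. Our vectors now have a two-dimensional block for each vertex. For an edge $e=(a,b)$ and $t\in\mathbb R$, let $\chi_e(t)$ equal $(1,t)$ in block $a$, $-(1,t)$ in block $b$, and zero elsewhere.

Independently choose $p_e$ uniformly in $[0,1]$ for each edge, the block $\ell_a$ uniformly in $[0,1]\times[2,3]$ for each $a\in A$, and the block $\ell_b$ uniformly in $[0,1]^2$ for each $b\in B$. For $f=(a,b)$, define $q_f$ by

$$(1,q_f)\cdot(\ell_a-\ell_b)=0. \tag{4}$$

The vectors

$$\lambda_e=\chi_e(p_e),\qquad \rho_f=\chi_f(q_f),\qquad \nu_f=\chi_f(1)-\chi_f(0)$$

meet the requirements of Section III-A. The second planting step adds $\epsilon$ to $q_{f_0}$.

There is an object $x_{e,v}$ for every edge $e$ and vertex $v$, and an object $y_{f,u}$ for every edge $f$ and vertex $u$. This makes $4mE$ objects. Write $(h_1,h_2)$ for block $v$ of $H_e$ and $(g_1,g_2)$ for block $u$ of $G_f$. For a small $\eta>0$, set

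$$x_{e,v}=\Big(1+\eta(h_1+p_eh_2)+\tfrac12\eta\epsilon^2\,\mathbf 1[v\in B],\ \ p_e-\eta h_2\Big),\qquad y_{f,u}=\Big(\eta(g_1+q_fg_2),\ \ q_f+\eta g_2\Big).$$

Expanding in $\eta$ gives

$$\|x_{e,v}-y_{f,u}\|^2=1+(p_e-q_f)^2+2\eta(h_1+q_fh_2-g_1-p_eg_2)+\eta\epsilon^2\,\mathbf 1[v\in B]+O(\eta^2).$$

Consequently, for $e=(a,b)$ and $f=(a',b')$,

$$\|x_{e,a'}-y_{f,a}\|^2-\|x_{e,b'}-y_{f,b}\|^2=\eta(2T_{ef}-\epsilon^2)+O(\eta^2). \tag{5}$$

The implied constants are random but finite. We have encoded $E^2$ comparisons using only $4mE$ objects.

For a set $Q$ of at most $r$ objects, define three sets, each of size at most $r$:

- $I(Q)$ consists of the edges $e$ for which $Q$ contains some $x_{e,v}$;
- $S(Q)$ consists of the vertices $a\in A$ for which $Q$ contains some $x_{e,a}$;
- $R(Q)$ consists of the vertices $b\in B$ for which $Q$ contains some $x_{e,b}$, or some $y_{f,u}$ with $b$ an endpoint of $f$.

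We say that $Q$ *watches* $(e,f)$, where $f=(a,b)$, if $e\in I(Q)$, $b\in R(Q)$, and either $a\in S(Q)$ or $\deg_{R(Q)}(a)\ge2$. By (3), at most $4r$ edges join $R(Q)$ to vertices with $\deg_{R(Q)}\ge2$. At most $r$ further edges join $R(Q)$ to $S(Q)$. So $Q$ watches at most $w=5r^2$ pairs.

We need one more consequence of (3). For $R\subseteq B$, let $\Gamma_R$ be the graph on $A$ and two copies of $R$, in which each copy of $b$ is joined to all the neighbors of $b$. Define $\ell$, $p_e$, $q_f$ and $\chi_e$ on $\Gamma_R$ as above, with independent choices for the two copies.

**Lemma 2.** *Let $|R|\le r$, and let $\phi$ be an independent standard Gaussian vector with one block for each vertex of $\Gamma_R$. Then each of the random vectors $(q_f)_{f\in\Gamma_R}$ and $(p_e,\ \chi_e(p_e)\cdot\phi)_{e\in\Gamma_R}$ has a density.*

*Proof:* We use Laman's theorem [19] in the following form. Suppose that every nonempty edge set of a graph has at most $2j-3$ edges, where $j$ is the number of vertices it touches. Then the rows of the rigidity matrix are linearly independent for almost every placement $\ell$ of the vertices in the plane. The row of an edge $(a,b)$ is $\ell_a-\ell_b$ in block $a$, its negative in block $b$, and zero elsewhere.

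Consider a nonempty set of $k$ edges of $\Gamma_R$ that touches $A_0\subseteq A$ and the subsets $R_1,R_2$ of the two copies of $R$. Then

$$k-2|A_0|\le\sum_{i=1}^2\ \sum_{a\in A_0}(\deg_{R_i}(a)-1).$$

The inner sum is at most $2|R_i|-2$ if $R_i$ is nonempty, and at most $-1$ if $R_i$ is empty. At least one $R_i$ is nonempty, so $k\le2(|A_0|+|R_1|+|R_2|)-3$, and Laman's theorem applies.

By (4), rotating every block through a right angle and rescaling the rows turns the rows of the rigidity matrix into the vectors $\chi_f(q_f)$. These vectors are therefore almost surely independent. Differentiating (4) shows that the gradient of $q_f$ with respect to $\ell$ is a nonzero multiple of $\chi_f(q_f)$. Thus $\ell\mapsto(q_f)$ is a submersion almost everywhere, which proves the first claim.

We have also found values $t_e$ for which the vectors $\chi_e(t_e)$ are independent. Some maximal minor is then a nonzero polynomial in the $t_e$, so the vectors $\chi_e(p_e)$ are almost surely independent. Given the $p_e$, their inner products with $\phi$ form a nondegenerate Gaussian vector. ■

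## IV. What local queries can detect

It is not enough to show that each query separately has nearly the same distribution in the two models. For instance, a small shift in a long sum with known coefficients can be detected by collecting a few suitably chosen digits from every term. We must rule out every such way of combining answers.

### A. Shifting one share

A *sharing scheme* consists of independent random vectors $\omega,\tau_0,\dots,\tau_J$ and *shares* $U_i=u_i(\omega,\tau_i)$, where each $u_i$ is a Borel map into a Euclidean space. We regard $\omega$ as hidden and $\tau_i$ as private to party $i$. One coordinate $s$ of $U_0$ is marked. The scheme also specifies a set $\mathcal N\subseteq\{1,\dots,J\}$ and side information $\xi$, which is a function of $\omega$ and of the $\tau_i$ with $i\notin\mathcal N\cup\{0\}$.

Let $\tau_i'$ be independent copies of the $\tau_i$, let $U_i'=u_i(\omega,\tau_i')$, and let $s'$ be the marked coordinate of $U_0'$. We assume the following.

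- **(H1)** For every set $R$ of at most $r$ parties, $(U_i,U_i')_{i\in R}$ has a density.
- **(H2)** Apart from the coordinate $s$, all shares $U_i$ with $i\notin\mathcal N$, including $U_0$, are functions of $(\xi,\tau_0)$.
- **(H3)** Conditionally on $(\xi,\tau_0,\tau_0')$, the pair $(s,s')$ almost surely has a density.

Write $U_R^t$ for the shares of the parties in $R$, with $s$ replaced by $s+t$. Consider products

$$\Pi_t=F(\omega,\tau_1,\dots,\tau_J)\ W(s+t,\xi,\tau_0)\prod_{|R|\le r}g_R(U_R^t), \tag{6}$$

in which all factors are Borel functions with values in $[-1,1]$.

**Lemma 3.** *For a fixed scheme satisfying (H1)–(H3), $\mathbb E\Pi_t-\mathbb E\Pi_0\to0$ as $t\to0$, uniformly over all choices of the factors.*

*Proof:* Call $R$ *essential* if it contains $0$ and meets $\mathcal N$. A factor $g_R$ with $0\notin R$ can be absorbed into $F$. By (H2), every other inessential factor can be absorbed into $W$. List the essential sets of size at most $r$ as $R_1,R_2,\dots$, in order of nondecreasing size. Let $\Delta_j(t)$ be the supremum of $|\mathbb E\Pi_t-\mathbb E\Pi_0|$ over products that use only $F,W,g_{R_1},\dots,g_{R_j}$. We show by induction that $\Delta_j(t)\to0$.

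*The case $j=0$.* Put $V=W(s+t,\xi,\tau_0)-W(s,\xi,\tau_0)$, and define $V'$ in the same way from $s'$ and $\tau_0'$. Since $F$ does not depend on $\tau_0$,

$$|\mathbb E\Pi_t-\mathbb E\Pi_0|^2\le\mathbb E\big[(\mathbb E_{\tau_0}V)^2\big]=\mathbb E[VV'].$$

Let $D$ be the conditional density in (H3). After a change of variables in $s$, the right side is at most

$$2\,\mathbb E\iint|D(z-t,z')-D(z,z')|\,dz\,dz'.$$

This bound does not depend on the factors. It tends to zero by continuity of translation in $L^1$ and dominated convergence.

*Decomposing the last factor.* Let $j\ge1$, $R=R_j$ and $k=|R|\ge2$. Let $\gamma$ be the standard Gaussian measure on the space of values of $U_R$. For a bounded function $h$ on that space, define

$$\|h\|_\square=\sup\Big|\int h\prod_{i\in R}c_i\,d\gamma\Big|,$$

where $c_i$ takes values in $[-1,1]$ and does not depend on the $i$th share. The supremum is unchanged if the $c_i$ are required to take the values $\pm1$.

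Fix $\theta>0$ and start with the trivial partition of the space. Let $\bar g$ be the $\gamma$-average of $g_R$ on each cell, taken to be zero on null cells. As long as $\|g_R-\bar g\|_\square>\theta$, refine the partition by the level sets of $\pm1$-valued functions $c_i$ that witness this. Each refinement increases $\int\bar g^2d\gamma$ by at least $\theta^2$, and this integral never exceeds one. The process therefore ends with at most $C=2^{k/\theta^2}$ cells and with

$$g_R=\bar g+h,\qquad |h|\le2,\qquad \|h\|_\square\le\theta .$$

The indicator of each cell is a product of functions of proper subsets of $R$. Every such subset is inessential or precedes $R$ in the list. Hence $\bar g$ contributes at most $C\Delta_{j-1}(t)$ to $|\mathbb E\Pi_t-\mathbb E\Pi_0|$.

*Bounding the remainder.* Let $\Pi_t^h$ be the product with $h$ in place of $g_R$. Condition on $\omega$ and on the $\tau_i$ with $i\notin R$. Each factor other than $h$ omits at least one of the remaining variables. Indeed, $F$ omits $\tau_0$, $W$ omits $\tau_i$ for $i\in R\cap\mathcal N$, and no earlier set in the list contains $R$. Applying Cauchy–Schwarz once in each remaining variable, and then Jensen's inequality, gives

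$$|\mathbb E\Pi_t^h|^{2^k}\le\mathbb E\prod_{\sigma\in\{0,1\}^R}h(U_R^{t,\sigma}). \tag{7}$$

Here $\sigma$ selects $U_i$ or $U_i'$ for each $i$, and both $s$ and $s'$ are shifted by $t$.

The product in (7) is bounded by $2^{2^k}$ in absolute value. By (H1), the shift changes the density of $(U_i,U_i')_{i\in R}$ by $o(1)$ in $L^1$ as $t\to0$. Also by (H1), the unshifted law has a density with respect to $\gamma\otimes\gamma$. Given $\kappa>0$, approximate that density to within $\kappa$ in $L^1(\gamma\otimes\gamma)$ by a finite linear combination of indicators of boxes. Let $\Lambda_\kappa$ be the sum of the absolute values of its coefficients. This number does not depend on $h$ or $\theta$.

To integrate the product over one box against $\gamma\otimes\gamma$, fix the primed variables. The integrand is $h$ of the unprimed variables, multiplied by factors that each omit an unprimed share. The indicators of the sides of the box are of this kind because $k\ge2$. So the integral is at most $2^{2^k}\theta$ in absolute value. It follows from (7) that

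$$|\mathbb E\Pi_t^h|\le2\big(\kappa+\Lambda_\kappa\theta+o(1)\big)^{1/2^k},$$

uniformly in the factors. The same bound holds for $\Pi_0^h$. By the induction hypothesis,

$$\limsup_{t\to0}\Delta_j(t)\le4(\kappa+\Lambda_\kappa\theta)^{1/2^k}.$$

Let $\theta\to0$ and then $\kappa\to0$. ■

### B. Unwatched comparisons

**Lemma 4.** *For either construction of Section III, there is a function $\delta(\epsilon)$, independent of $L$ and $\eta$ and tending to zero with $\epsilon$, that has the following property. Let $\mathcal T$ be a finite intersection of events, each a Borel condition on the positions of a set of at most $r$ objects that does not watch $(e_0,f_0)$. Then*

$$|P_0(\mathcal T)-P_{e_0f_0}(\mathcal T)|\le\delta(\epsilon).$$

*Proof:* We treat the two planting steps in turn. In each, we write the indicator of $\mathcal T$ in the form (6).

*First step.* Put $\hat\ell=\ell/\|\ell\|$, $\phi=Z\hat\ell$ and $Z_0=Z-\phi\hat\ell^{\,T}$. Condition on $\ell$, all the $\rho_f$, and $Z_0$. Then $\phi$ is standard Gaussian and independent of the $\lambda_e$. The vectors $G_f=Z_0\rho_f$ are fixed, and so are all the $y$-objects. Moreover,

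$$H_e=Z_0^T\lambda_e+\alpha_e\hat\ell,\qquad\text{where }\alpha_e=\lambda_e\cdot\phi .$$

Each $x$-object with index $e$ is thus a function of $(\lambda_e,\alpha_e)$, and the first planting step adds $t=\epsilon\|\ell\|$ to $s=\alpha_{e_0}$.

For Section III-B, the parties are the indices $e$, with $e_0$ as party $0$. Take $\omega=\phi$, $\tau_e=\lambda_e$ and $U_e=(\lambda_e,\alpha_e)$. Let $\mathcal N$ contain all the other parties, and let $\xi$ be constant. Condition (H2) is immediate. Conditions (H1) and (H3) hold because at most $2r$ independent Gaussian vectors in $\mathbb R^{2r}$ are almost surely linearly independent.

For Section III-C, write $e_0=(a_0,b_0)$. The parties are the vertices $b\in B$, with $b_0$ as party $0$. Take

$$\omega=(\phi_a)_{a\in A},\qquad \tau_b=\big(\phi_b,(p_e)_{e\ni b}\big),\qquad U_b=(p_e,\alpha_e)_{e\ni b}.$$

Let $\mathcal N$ be the set of neighbors of $a_0$ other than $b_0$. Let $\xi$ consist of the blocks of $\omega$ other than block $a_0$, together with the $\tau_b$ for which $b$ is not adjacent to $a_0$. Lemma 2 gives (H1), and (H2) holds by construction. Given $(\xi,\tau_0,\tau_0')$, the pair $(s,s')$ is an affine function of $\phi_{a_0}$ with rows $(1,p_{e_0})$ and $(1,p'_{e_0})$. These are almost surely independent, which gives (H3).

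In both cases, a condition on at most $r$ objects involves at most $r$ shares, so it is a factor $g_R$.

*Second step.* Now condition instead on $Z$ and all the $\lambda_e$, with the first step already performed. The $x$-objects with index $e\ne e_0$ are fixed. Each $y$-object with index $f$ is a function of $\rho_f$.

For Section III-B, take $\omega=\psi$, $\tau_f=\mu_f$ and $U_f=\rho_f$, with $f_0$ as party $0$. This is the same scheme as before, and the shift is $t=\epsilon$. The object $x_{e_0}$ is a function of $\omega$. A condition that omits $x_{e_0}$ is a factor $g_R$, and a condition that omits $y_{f_0}$ can be included in $F$.

For Section III-C, now write $f_0=(a_0,b_0)$. Take

$$\omega=(\ell_a)_{a\in A},\qquad \tau_b=\ell_b,\qquad U_b=(q_f)_{f\ni b},\qquad s=q_{f_0},\qquad t=\epsilon .$$

Define party $0$, $\mathcal N$ and $\xi$ from $(a_0,b_0)$ as in the first step. Again Lemma 2 gives (H1), and (H2) holds by construction. The map $\ell_{a_0}\mapsto(s,s')$ has a nonsingular Jacobian off the line through $\ell_{b_0}$ and $\ell'_{b_0}$, which gives (H3).

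The object $x_{e_0,v}$ is a function of $\ell_v$ alone. A set $Q$ that does not watch $(e_0,f_0)$ falls into one of three cases.

- If $e_0\notin I(Q)$, its positions are functions of the shares of $R(Q)$. The condition is a factor $g_{R(Q)}$.
- If $b_0\notin R(Q)$, its positions involve neither $\tau_0$ nor the shift. The condition can be included in $F$.
- Otherwise $a_0\notin S(Q)$, and $b_0$ is the only neighbor of $a_0$ in $R(Q)$. The positions are then functions of $(s+t,\xi,\tau_0)$, and the condition can be included in $W$.

Only finitely many schemes occur, and they do not depend on the values on which we conditioned. Let $\Delta(u)\le2$ be the supremum of $|\mathbb E\Pi_t-\mathbb E\Pi_0|$ over these schemes, all factors, and all $|t|\le u$. The two steps change the probability of $\mathcal T$ by at most

$$\delta(\epsilon)=\mathbb E\,\Delta(\epsilon\|\ell\|)+\Delta(\epsilon).$$

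This tends to zero by Lemma 3 and dominated convergence. ■

### C. Lower bounds on the query complexity

We can now prove the main results. In each, the distribution is chosen before the strategy and may be known to it.

**Theorem 1.** *Let $r\ge2$, $M\ge2$, $n\ge3$ and $d\ge4r+2$. There is a distribution on finitely many tie-free configurations of $n$ points in $\mathbb Z^d$ with the following property. Every strategy that makes at most*

$$\frac{(n-2)^2}{10r^2}$$

*$(r,M)$-queries fails to output the rankings with probability at least $2/5$.*

**Theorem 2.** *Let $r\ge2$, $M\ge2$ and $n\ge2^{14}r^2$. There is a distribution on finitely many tie-free configurations of $n$ points in $\mathbb Z^2$ with the following property. Every strategy that makes at most*

$$10^{-5}\,(n/r^2)^{10/9}$$

*$(r,M)$-queries fails to output the distance order with probability at least $2/5$.*

*Proof of Theorems 1 and 2:* Use the construction of Section III-B or Section III-C, respectively. Set any unused coordinates to zero and put any unused objects at the origin. Recall that a query watches at most $w$ pairs. Let $N=\lfloor E^2/(10w)\rfloor$, and choose $\epsilon$ so that $M^N\delta(\epsilon)\le0.01$.

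Draw a configuration from $P_0$ with probability $1/2$. Otherwise draw it from $P_{ef}$, for a uniformly random pair $(e,f)$. Call the outcome *decisive* if the left sides of (2), respectively (5), are all negative in the null case, and one of them is positive in the planted case. By (1), we can choose $L$ large enough, or $\eta$ small enough, that the outcome is decisive with probability at least $0.99$.

Add independent uniform noise to all coordinates, which almost surely removes all ties, and then round to a grid. Choose the noise small enough and the grid fine enough. Then, with probability at least $0.97$, the result is decisive, tie-free, and contained in a sufficiently large fixed ball. Call this the *good event*.

Consider a strategy that makes at most $N$ queries to the rounded configuration and guesses whether it is null or planted. Fix the strategy's random choices and the noise. The strategy is then a tree with at most $M^N$ leaves. Since the grid is countable, each query is a Borel function of the original positions of its objects. By Lemma 4, a leaf whose queries do not watch $(e,f)$ has the same probability under $P_0$ and $P_{ef}$, to within $\delta(\epsilon)$.

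Let $Y$ be the event that the guess is "null." Summing over leaves gives

$$P_{ef}(Y)\ge P_0\big(Y\text{ and no query watches }(e,f)\big)-0.01 .$$

The queries leading to any leaf watch at most $Nw\le E^2/10$ pairs. Averaging over pairs yields

$$\frac1{E^2}\sum_{e,f}P_{ef}(Y)\ge P_0(Y)-0.11 .$$

The guess is therefore wrong with probability at least $(1-0.11)/2=0.445$. This remains true after averaging over the noise and the strategy's choices. Conditionally on the good event, the guess is wrong with probability at least $0.445-0.03>2/5$. On that event, however, the rankings (respectively, the distance order) reveal which case occurred. The conditional distribution, rescaled to the integer grid, is the required one.

It remains to evaluate $E^2/(10w)$. For Theorem 1 we have $E\ge(n-2)/2$ and $w=r^2/4$, which gives the stated bound. For Theorem 2, take $m=\lfloor n^{4/9}r^{1/9}\rfloor$. Then $m\ge64r$, and the number of objects is

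$$4mE\le\tfrac12m^{9/4}r^{-1/4}\le n .$$

With $w=5r^2$ and $m/r\ge\frac12(n/r^2)^{4/9}$, we obtain

$$\frac{E^2}{10w}\ge\frac{(m/r)^{5/2}}{12800}\ge10^{-5}(n/r^2)^{10/9}.\qquad\blacksquare$$

## V. Discussion

Theorem 1 has the right order. Fredman [8] showed that an unknown ordering of $k$ elements, drawn from a known family $\mathcal F$, can be found with $2k+\log_2|\mathcal F|$ comparisons. Together with Warren's count, this determines the distance order using $O(n^2+dn\log n)$ comparisons, each involving at most four objects. So for fixed $r\ge4$ and $d\ge4r+2$, and for any $M\ge2$, both learning problems have query complexity $\Theta(n^2)$. The most elaborate questions about $r$ objects improve on plain distance comparisons by at most a constant factor.

The lower bound also applies to a much smaller task than learning all the rankings. By (2), it holds for deciding a single bit: whether every object $x_e$ has $y_*$ as its nearest neighbor among the $y$-objects.

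Theorem 2 identifies the dimension in which near-linear sorting of distances stops being possible. Groups of eight objects suffice on the line [3]. In the plane, a strategy that makes $n^{1+o(1)}$ queries must ask about groups of at least $n^{1/20-o(1)}$ objects, although the answer it seeks has only $O(n\log n)$ bits.

These are worst-case statements about exact recovery. The hard distributions contain extremely close comparisons, and our proof gives no explicit bound on the size of their integer coordinates. Large coordinates are unavoidable, since $b$-bit coordinates can be read with $dnb$ yes/no questions about single objects. The theorems do not limit approximate embedding, and they do not address points sampled independently from a fixed density.

## VI. Final remarks and extensions

Low dimension makes ordinal data highly redundant, but we have shown that no local query format can always exploit that redundancy at the rate conjectured in [1]. Two gaps remain. For the distance order in the plane and large constant $r$, the true exponent lies between $10/9$ and $2$. For the rankings, our construction needs a dimension proportional to $r$. We have not determined whether the rankings alone can be learned with a near-linear number of queries when $r$ is a sufficiently large constant compared with $d$.
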